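# The Shadow Price of a Budget in Age-Structured Control Can Have Dense Corners

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how regularly the optimal allocation of a budget among ages depends on time. We consider control-affine age-structured systems with smooth data, diminishing returns and small control intensity. The groups interact only through a common budget, and each is treated in one nondegenerate age window. We prove that the shadow price of the budget is semiconvex, locate all its corners, and estimate each of them from both sides. For one group there are finitely many corners. For two groups with time-invariant data and incommensurable limiting window widths $d_1,d_2$, the same holds if the horizon is shorter than $d_1+d_2$. If it is longer and an explicit nondegeneracy condition holds, the corners are dense, and they remain dense on an open set of data. A treatment model and a harvesting model serve as illustrations.

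**Keywords:** age-structured systems, budgetary constraint, bang-bang control, regularity of multipliers, echo effects.

**AMS (MOS) subject classification:** 49K20, 49K30, 49N60, 92D25.

## 1 Introduction

Harvesting, vaccination and treatment programmes select their targets by age, and usually have a limited capacity at each moment. General maximum principles for age-structured problems are due to Brokate [3] and to Feichtinger, Tragler and Veliov [5]. The latter paper covers the constraints

$$0\le u_i(t,a)\le 1,\qquad \sum_{i=1}^n l_i\int_0^\omega u_i(t,a)\,da\le b(t), \tag{1}$$

where $t\in[0,T]$ is time and $a\in[0,\omega]$ is age. In the regular case of [5, Section 6.2], the budget goes to those ages at which the marginal cost $l_i^{-1}\partial H/\partial u_i$ lies below a threshold $\hat\alpha(t)$. Thus $\lambda=-\hat\alpha$ is the shadow price of the budget.

*If the data are smooth, how smooth are this price and the ages at which the control switches?* One might expect finitely many smooth pieces. This fails already in the following two models.

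The first is the treatment model of [5], taken for several groups, with exogenous inflow and proportional removal:

$$\left(\frac{\partial}{\partial t}+\frac{\partial}{\partial a}\right)N_i=S_i(a)-\varepsilon u_iN_i. \tag{2}$$

Here $N_i$ counts the affected individuals of group $i$, and the damage they cause is to be minimized. In the second model one fleet exploits several stocks,

$$\left(\frac{\partial}{\partial t}+\frac{\partial}{\partial a}\right)N_i=-(\mu_i(a)+\varepsilon u_i)N_i, \tag{3}$$

and maximizes the value of the catch. In both models $\varepsilon$ is the maximal intensity of the intervention.

With the side conditions of Section 7, both are instances of the problem

$$\text{minimize}\quad J(u)=\sum_{i=1}^n l_i\int_0^T\!\!\int_0^\omega c_i(t,a,y_i(t,a))\,u_i(t,a)\,da\,dt, \tag{4}$$

subject to (1) and

$$\left(\frac{\partial}{\partial t}+\frac{\partial}{\partial a}\right)y_i=\varepsilon u_i f_i(t,a,y_i),\qquad y_i(0,a)=0,\quad y_i(t,0)=0. \tag{5}$$

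The state $y_i\in\mathbf R^m$ is the accumulated effect of treatment, and $c_i$ is the net cost per unit of budget. We suppose that $\varepsilon>0$ is small, that each group is treated in one age window, and that earlier treatment makes later treatment less attractive.

Corners arise as follows. The cohort entering a window at $t=0$ separates the cohorts whose treatment is shortened by the start of the programme from those treated in full. When it leaves the window, the price has a corner. Through the budget, this corner affects every cohort that is then entering or leaving a window. Each of these carries it, forwards or backwards in time, to its other switching moment, and the process repeats. The terminal time is a second source.

Theorem 2 shows that these echoes never cancel and that there are no other corners. Theorem 3 gives conditions under which they are finite in number and conditions under which they are dense. For undiscounted harvesting of two stocks with incommensurable windows, the transition occurs at $T=b$.

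To our knowledge the question has not been studied. The regularity of multipliers in [11] serves to obtain a maximum principle under mixed constraints, and the recent results on persistence of a switching threshold in [14] concern steady states. Echoes of the initial and terminal times are known in vintage capital models [2, 7], where one endogenous lifetime transmits them.

The closest result we know is due to Skubachevskii [12, 13] (see also [8]): solutions of linear differential-difference equations with prescribed incommensurable shifts can lose smoothness on a dense set. Here the shifts are nonlinear, are determined by the optimization, and inherit the corners that they transmit. Moreover, density holds on an open set of data, so it does not depend on an arithmetic coincidence.

Our density proof borrows two ideas from one-dimensional dynamics. One is the expansion of a longest gap, as in Duminy's theorem (see [10]). The other is the iteration of a commutator close to the identity (cf. [9]). The critical length $d_1+d_2$ is that of the periodicity theorem of Fine and Wilf [6].

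Section 2 lists the suppositions, and Section 3 constructs the optimal control. The main results are stated in Section 4 and proved in Sections 5 and 6. Section 7 returns to the two models.

## 2 Problem Statement and Suppositions

Put $D=[0,T]\times[0,\omega]$. A control is admissible if it is measurable and satisfies (1) almost everywhere. Equation (5) is solved along the characteristics $t-a=x$, and we call $x$ a *cohort*.

**Standing Suppositions.**

**(S1)** The numbers $l_i$ are positive and $b\in C^4[0,T]$. The functions $c_i,f_i$ are of class $C^4$ on $[0,T]\times\mathbf R\times\mathbf R^m$, and are bounded together with these derivatives.

**(S2)** There are $C^1$ functions $\lambda^0>0$ and $0<a^0_{i-}<a^0_{i+}<\omega$ on $[0,T]$ such that $\sum_i l_i(a^0_{i+}-a^0_{i-})=b$. The function
$$\sigma_i^0(t,a)=c_i(t,a,0)+\lambda^0(t)$$
is negative in the *window* $a^0_{i-}(t)<a<a^0_{i+}(t)$, and positive in $D$ outside its closure. Moreover,
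$$\pm\,\partial_a\sigma_i^0(t,a^0_{i\pm}(t))>0,\qquad (a^0_{i\pm})'(t)<1.$$

**(S3)** If $s\ge0$ and both $(t,a)$ and $(t+s,a+s)$ belong to the closed $i$-th window, then
$$\nabla_yc_i(t+s,a+s,0)\,f_i(t,a,0)>0.$$

Boundedness in (S1) can be achieved by a cut-off, since only a neighbourhood of $D\times\{0\}$ matters. Supposition (S2) describes the solution for $\varepsilon=0$, when the problem is static at each time and its solution is smooth. Supposition (S3) expresses diminishing returns.

**Notational Convention.** An *edge* is a pair $e=(i,\pm)$. We write $\theta_e=\pm1$, $l_e=l_i$, and $e^*=(i,\mp)$. The letter $C$ denotes positive constants independent of $\varepsilon$ and of the point considered, and $A\asymp1$ means $1/C\le A\le C$. The number $\varepsilon>0$ is always sufficiently small.

The suppositions persist under $C^4$-small changes of $(c,f,b)$, by compactness and the implicit function argument of Lemma 1. All constants and smallness requirements in Sections 3 and 5 are uniform under such changes.

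## 3 Some Basic Properties of the Optimal Solution

Let $y(\cdot\,;x,s)$ solve $\dot y=\varepsilon f_i(t,t-x,y)$, $y(s)=0$. The cost of treating cohort $x$ from time $s$ to time $r$ is

$$W_i(x,s,r)=\int_s^r c_i(t,t-x,y(t;x,s))\,dt.$$

Since $\partial_sy(r;x,s)=-\varepsilon f_i(s,s-x,0)+O(\varepsilon^2)$, we have

$$\partial_2\partial_3W_i(x,s,r)=-\varepsilon\,\nabla_yc_i(r,r-x,0)f_i(s,s-x,0)+O(\varepsilon^2). \tag{6}$$

Define

$$\Phi_{i-}(t,x,r)=-\partial_2W_i(x,t,r),\qquad \Phi_{i+}(t,x,r)=\partial_3W_i(x,r,t).$$

These are the marginal costs at the beginning and at the end of a treatment whose other endpoint is $r$. They are $C^3$ in $(t,x,r,\varepsilon)$, and both equal $c_i(t,t-x,0)$ for $\varepsilon=0$.

**Lemma 1** *For $t\in[0,T]$, $r=(r_e)\in[0,T]^{2n}$ and small $|\varepsilon|$, the system*

$$\Phi_e(t,x_e,r_e)+\lambda=0\ \ \text{for all } e,\qquad \sum_e\theta_el_ex_e=-b(t) \tag{7}$$

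*has a solution $x_e=F_e(t,r)$, $\lambda=F_0(t,r)$ which is $C^3$ in $(t,r,\varepsilon)$ and reduces to $x_e=t-a_e^0(t)$, $\lambda=\lambda^0(t)$ for $\varepsilon=0$. In particular, $|\partial_rF_e|+|\partial_rF_0|\le C|\varepsilon|$.*

**Proof.** At $\varepsilon=0$ the homogeneous linearized system is
$$-\theta_ek^0_e\,\delta x_e+\delta\lambda=0,\qquad \sum_e\theta_el_e\,\delta x_e=0,$$
where $k_e^0=|\partial_a\sigma_i^0(t,a_e^0(t))|>0$. It gives $\delta\lambda\sum_e l_e/k_e^0=0$, so its only solution is zero. Apply the implicit function theorem on the compact set of parameters $(t,r)$. Q.E.D.

Given continuous increasing functions $X_e$ on $[0,T]$, set

$$\tau_e(x)=\operatorname{meas}\{t\in[0,T]:X_e(t)<x\},\qquad R_e=\tau_{e^*}\circ X_e. \tag{8}$$

Thus $\tau_e$ is the inverse of $X_e$, continued by the constants $0$ and $T$. If $X_e(t)$ is the cohort at edge $e$ at time $t$, then $R_e(t)$ is the other endpoint of its treatment.

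**Proposition 1** *There are Lipschitz functions $X_e,R_e,\lambda$, with derivatives of bounded variation, which satisfy (8) and*

$$X_e(t)=F_e(t,R(t)),\qquad \lambda(t)=F_0(t,R(t)). \tag{9}$$

*Moreover, $X_e'\asymp1$, and with $a_e(t)=t-X_e(t)$,*

$$\|a_e-a_e^0\|_{W^{1,\infty}}+\|\lambda-\lambda^0\|_{W^{1,\infty}}\le C\varepsilon. \tag{10}$$

**Proof.** Choose $M$ with $2/M\le1-(a_e^0)'\le M/2$. Let $\mathcal R$ consist of all $R:[0,T]\to[0,T]^{2n}$ whose components have Lipschitz constant at most $M^2$ and satisfy $\operatorname{Var}R_e'\le V$. The number $V$ is fixed below. By lower semicontinuity of the essential variation, $\mathcal R$ is complete in the uniform metric.

For $R\in\mathcal R$ define $X$ by (9), and then a new function $\tilde R$ by (8). In the identity

$$X_e'=\partial_tF_e+\sum_{e'}\partial_{r_{e'}}F_e\;R_{e'}' \tag{11}$$

the partial derivatives, evaluated at $(t,R(t))$, have Lipschitz constant $C$. Those in the sum are $O(\varepsilon)$. Hence (10) holds, $1/M\le X_e'\le M$, and $\operatorname{Var}X_e'\le C(1+\varepsilon V)$.

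On the interval where $0<\tilde R_e<T$ we have $\tilde R_e'=X_e'/(X_{e^*}'\circ\tilde R_e)$, and elsewhere $\tilde R_e'=0$. A monotone change of variable does not increase variation. Therefore
$$0\le\tilde R_e'\le M^2,\qquad \operatorname{Var}\tilde R_e'\le C_1(1+\varepsilon V),$$
with $C_1$ independent of $V$. Taking $V=2C_1$ and $\varepsilon\le1/V$ gives $\tilde R\in\mathcal R$.

A uniform change of size $h$ in $R$ changes $X_e$ by at most $C\varepsilon h$. It therefore changes $\tau_e$ by at most $MC\varepsilon h$, and $\tilde R_e$ by at most $2MC\varepsilon h$. So $R\mapsto\tilde R$ is a contraction, and its fixed point has the required properties. Q.E.D.

The Hamiltonian of [5] is here $H=\sum_i l_iu_i(c_i+\varepsilon\xi_if_i)$, where the adjoint function, divided by $l_i$, solves

$$-\left(\frac{\partial}{\partial t}+\frac{\partial}{\partial a}\right)\xi_i=u_i(\nabla_yc_i+\varepsilon\xi_i\nabla_yf_i),\qquad \xi_i(T,a)=0,\quad\xi_i(t,\omega)=0. \tag{12}$$

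**Theorem 1** *Under (S1)–(S3), for small $\varepsilon$, problem (1), (4), (5) has a unique optimal control. It is given by $\hat u_i=1$ for $a_{i-}(t)<a<a_{i+}(t)$ and $\hat u_i=0$ otherwise. Along this solution the switching function*
$$\sigma_i=c_i+\varepsilon\xi_if_i+\lambda$$
*is continuous, negative in this window, and positive outside its closure.*

In particular, $-\lambda$ is the threshold $\hat\alpha$ of [5].

**Proof.** By (7), $\hat u$ exhausts the budget at every time. Cohort $x$ of group $i$ is treated on $(\tau_{i-}(x),\tau_{i+}(x))$. These endpoints are Lipschitz in $x$. Hence the corresponding $y_i$ has $W^{1,\infty}(D)$-norm $O(\varepsilon)$, and $\xi_i$ has norm $O(1)$. Together with (10) this gives

$$\|\sigma_i-\sigma_i^0\|_{W^{1,\infty}(D)}\le C\varepsilon. \tag{13}$$

At the end of a treatment $\xi_i=0$ and $\partial_3W_i=c_i$. At its beginning $\xi_i$ is the gradient of the remaining cost with respect to the state, so $-\partial_2W_i=c_i+\varepsilon\xi_if_i$. Thus (7) says that $\sigma_i(t,a_e(t))=0$.

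By (S2) and (13), in a fixed narrow strip around $a_e^0$ both $\theta_e\partial_a\sigma_i$ and $\theta_e(\partial_t+\partial_a)\sigma_i$ are at least $1/C$. Outside the two strips, $\sigma_i$ has the sign of $\sigma_i^0$ and $|\sigma_i|\ge1/C$. This proves the assertion about signs. Each cohort meets each strip in at most one interval, so also

$$\operatorname{meas}\{t:\ (t,t-x)\in D,\ |\sigma_i(t,t-x)|\le h\}\le Ch\qquad(h\ge0). \tag{14}$$

Fix $i$ and $x$, and minimize $\int(c_i+\lambda)u\,dt$ along this cohort, subject to (5) and $0\le u\le1$. This ordinary control problem is affine in $u$, so it has a solution $u$ by Filippov's theorem. By Pontryagin's principle, $u=1$ where its own switching function $\sigma[u]$ is negative, and $u=0$ where it is positive (see [4] for both results). Gronwall's inequality applied to (5) and (12) yields
$$\|\sigma[u]-\sigma_i\|_\infty\le C\varepsilon\|u-\hat u_i\|_1$$
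along the cohort. Hence $u=\hat u_i$ wherever $|\sigma_i|$ exceeds the right-hand side. By (14), $\|u-\hat u_i\|_1\le C\varepsilon\|u-\hat u_i\|_1$, so $u=\hat u_i$.

Integration over the cohorts shows that $\hat u$ is the unique minimizer, among controls with values in $[0,1]^n$, of
$$J(u)+\int_0^T\lambda(t)\Big(\sum_il_i\int_0^\omega u_i\,da-b(t)\Big)dt.$$
Since $\lambda>0$, the added term is nonpositive for admissible $u$. It vanishes for $\hat u$, which proves optimality and uniqueness. Q.E.D.

## 4 The Corners of the Shadow Price

Let $I_e=\{t\in(0,T):0<R_e(t)<T\}$, that is,
$$I_{i+}=(R_{i-}(0),T),\qquad I_{i-}=(0,R_{i+}(T)).$$
These intervals may be empty. The map $R_e$ takes $I_e$ increasingly onto $I_{e^*}$, with inverse $R_{e^*}$, and it is constant on $(0,T)\setminus I_e$. The duration of the treatment of cohort $x$ is
$$Y_i(x)=\tau_{i+}(x)-\tau_{i-}(x).$$

**Definition 1.** A point $t\in(0,T)$ is an *echo* if it is the image of $0$ or $T$ under a composition of maps $R_e$. Its *generation* $\nu(t)$ is the least length of such a composition. The set of echoes is denoted by $E$.

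A *corner* of a function is a point where its one-sided derivatives differ.

**Theorem 2** *Under (S1)–(S3), the following holds for small $\varepsilon$.*

*(i) There are $\tilde\lambda,\tilde a_e\in C^{1,1}[0,T]$ and absolutely summable coefficients $j(s),j_e(s)$ such that*
$$\lambda(t)=\tilde\lambda(t)+\sum_{s\in E}j(s)(t-s)_+,\qquad a_e(t)=\tilde a_e(t)+\sum_{s\in E}j_e(s)(t-s)_+,$$
*and*
$$(\varepsilon/C)^{\nu(s)}\le j(s)\le(C\varepsilon)^{\nu(s)},\qquad |j_e(s)|\le Cj(s). \tag{15}$$
*In particular, $\lambda$ is semiconvex and its set of corners is exactly $E$.*

*(ii) Let $t\in E$ and $e=(i,\pm)$. Then $Y_i$ has a concave corner at $X_e(t)$. If $t\notin\overline{I_e}$, then $a_e$ has a corner at $t$. If $t\in I_e$, then $a_e$ has a corner at $t$ or $a_{e^*}$ has one at $R_e(t)$.*

*(iii) If $n=1$, then $E$ is finite.*

We call the data *stationary* if $b$ is constant, $f_i=f_i(a,y)$, and $c_i=e^{-\gamma t}\bar c_i(a,y)$ with $\gamma\ge0$. The ages $a_e^0$ are then constant. Put
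$$d_i=a^0_{i+}-a^0_{i-},\qquad p_e=\frac1{|\partial_a\bar c_i(a_e^0,0)|},\qquad K_i(a,a')=\nabla_y\bar c_i(a',0)f_i(a,0),$$
$$\psi_{i+}(z)=\int_0^zK_i(a^0_{i+}-s,a^0_{i+})\,ds,\qquad \psi_{i-}(z)=\int_0^ze^{-\gamma s}K_i(a^0_{i-},a^0_{i-}+s)\,ds.$$
With $P=\sum_el_ep_e$, define
$$\Lambda(t)=\frac1P\sum_il_i\Big(p_{i+}\psi_{i+}(\min\{t,d_i\})+p_{i-}\psi_{i-}(\min\{T-t,d_i\})\Big). \tag{16}$$
As Section 6 shows, $-\varepsilon\Lambda$ is the first-order correction to the current-value price $e^{\gamma t}\lambda$. The function $\Lambda$ is $C^2$ outside the finite set
$$B=\{d_i,\ T-d_i:\ i=1,\dots,n\}.$$
For $n\ge2$ and $0<t<T-d_1-d_2$, let
$$\begin{aligned}\kappa(t)={}&(p_{1-}-p_{2-})\Lambda'(t)+(p_{1+}+p_{2-})\Lambda'(t+d_1)\\&-(p_{1-}+p_{2+})\Lambda'(t+d_2)+(p_{2+}-p_{1+})\Lambda'(t+d_1+d_2).\end{aligned} \tag{17}$$

**Theorem 3** *Let the data be stationary and satisfy (S1)–(S3). Suppose that $n\ge2$, $d_1<d_2$, and $d_1/d_2$ is irrational.*

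*(a) If $n=2$ and $T<d_1+d_2$, then $E$ is finite for all small $\varepsilon$.*

*(b) If $T>d_1+d_2$ and $\kappa$ does not vanish almost everywhere, then $E$ is dense in $[0,T]$ for all small $\varepsilon$.*

*(c) The condition on $\kappa$ holds if $T>2d_2$ and none of $d_2-d_1$, $2d_2-d_1$, $2d_2$ belongs to $B$. For $n=2$ this covers every $T>2d_2$ other than $3d_2-d_1$, $2d_2+d_1$ and $3d_2$.*

*(d) In both (a) and (b) there are $\eta,\varepsilon_1>0$ such that, for $0<\varepsilon\le\varepsilon_1$, the conclusion holds for all stationary data within $C^4$-distance $\eta$ of the given ones, whatever the ratio of their widths. It also holds for all data, stationary or not, within $C^4$-distance $\varepsilon^2$ of these.*

In case (b) the price is of class $C^1$ on no interval, although its derivative has bounded variation. By Theorem 2(ii), the same is true of $Y_i$ on the treated cohorts. Each $a_{i+}$ has dense corners in an initial time interval, and each $a_{i-}$ in a final one.

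We do not claim that each individual switching curve has dense corners over the whole horizon. Large intensities and the nonlocal state variables of [5] are also outside the scope of the theorems.

## 5 Proof of the Regularity Theorem

Write $[h'](t)=h'(t+)-h'(t-)$. By Proposition 1, the functions
$$j=[\lambda'],\qquad v_e=\theta_e[X_e'],\qquad \rho_e=\theta_e[R_e']$$
are defined everywhere on $(0,T)$ and are bounded. The following positivity property excludes cancellation of echoes.

**Proposition 2** *For every $t\in(0,T)$,*
$$j(t)=\varepsilon\pi_0(t)+\varepsilon\sum_{e:\,t\in I_e}\pi_e(t)\,j(R_e(t)), \tag{18}$$
*where $\pi_e(t)\asymp1$. Moreover, $\pi_0(t)\asymp1$ at the echoes of generation one, and $\pi_0(t)=0$ elsewhere.*

**Proof.** At $(t,X_e(t),R_e(t))$ write
$$\partial_x\Phi_e=-\theta_ek_e(t),\qquad \partial_r\Phi_e=-\theta_e\varepsilon g_e(t).$$
Then $k_e\asymp1$ by (S2). Both endpoints of a treatment lie within $C\varepsilon$ of the closed window in (S2). Hence (6), (S3) and compactness give $g_e\asymp1$.

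Subtracting the left derivative of (7) from the right derivative, we obtain
$$k_ev_e+\varepsilon g_e\rho_e=j,\qquad \sum_el_ev_e=0. \tag{19}$$
Consequently,
$$j\sum_e\frac{l_e}{k_e}=\varepsilon\sum_e\frac{l_eg_e}{k_e}\rho_e. \tag{20}$$

It remains to compute $\rho_e(t)$. It is zero if $t\notin\overline{I_e}$. Next let $t\in(0,T)$ be an endpoint of $I_e$. For $e=(i,+)$ the derivative $R_e'$ jumps from zero to a value $\asymp1$, and for $e=(i,-)$ from such a value to zero. In both cases $\rho_e(t)\asymp1$. These endpoints are exactly the echoes of generation one.

Finally let $t\in I_e$ and $r=R_e(t)$. From $R_e'=X_e'/(X_{e^*}'\circ R_e)$ and $\theta_{e^*}=-\theta_e$ we get
$$\rho_e(t)=\frac{v_e(t)}{X_{e^*}'(r+)}+\frac{X_e'(t-)\,v_{e^*}(r)}{X_{e^*}'(r+)X_{e^*}'(r-)}.$$
Since $R_{e^*}$ is the inverse of $R_e$,
$$\rho_{e^*}(r)=\frac{\rho_e(t)}{R_e'(t+)R_e'(t-)}.$$
Substitute $v_e(t)$ and $v_{e^*}(r)$ from (19) into the first identity and use the second. After moving the terms containing $\rho_e(t)$ to the left, its coefficient is $1+O(\varepsilon)$. Thus
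$$\rho_e(t)=A_1\,j(t)+A_2\,j(r),\qquad A_1,A_2\asymp1. \tag{21}$$
Insert the three cases into (20) and absorb the terms $O(\varepsilon)j(t)$ in the left-hand side. This gives (18). Q.E.D.

For $h$ of bounded variation, let $D^dh$ be the nonatomic part of its distributional derivative. We use the chain rule $D^d(\Psi\circ h)=\nabla\Psi(h)D^dh$, valid for $\Psi\in C^1$ and bounded vector-valued $h$ of bounded variation [1, Theorem 3.96].

**Lemma 2** *The measures $D^dX_e'$ and $D^d\lambda'$ have bounded densities.*

**Proof.** Put $\mu=\sum_e|D^dR_e'|$, which is a finite measure. Formula (11) and its analogue for $\lambda$ give
$$|D^dX_e'|+|D^d\lambda'|\le C\,dt+C\varepsilon\mu. \tag{22}$$
The formula for $R_e'$ then yields, for Borel sets $A\subset(0,T)$,
$$\mu(A)\le C\operatorname{meas}A+C\varepsilon\Big(\mu(A)+\sum_e\mu(R_e(A\cap I_e))\Big).$$
Let $\phi(s)=\sup\{\mu(A):\operatorname{meas}A\le s\}$. Each $R_e$ has Lipschitz constant at most $M^2$, and $M\ge1$, so
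$$\phi(s)\le C_2s+C_2\varepsilon\,\phi(M^2s).$$
Take $C_2\varepsilon M^2\le1/2$. After $k$ iterations,
$$\phi(s)\le2C_2s+(C_2\varepsilon)^k\mu((0,T)).$$
Letting $k\to\infty$ gives $\mu\le2C_2\,dt$, and (22) completes the proof. Q.E.D.

**Proof of Theorem 2.** Write (18) as $j=\varepsilon\pi_0+\varepsilon\Pi j$. The operator $\Pi$ acts on bounded functions on $(0,T)$ with the supremum norm, preserves nonnegativity, and has norm at most $C$. Hence
$$j=\sum_{k\ge0}\varepsilon^{k+1}\Pi^k\pi_0.$$
The number $(\Pi^k\pi_0)(t)$ is positive exactly when $k$ steps of the maps $R_e$, all within $(0,T)$, lead from $t$ to an echo of generation one. Such steps are reversible. Thus all terms vanish for $t\notin E$, while for $t\in E$ the first positive term has $k=\nu(t)-1$. One shortest chain gives the lower bound in (15), and the geometric tail gives the upper bound.

Since $j\ge0$, all $\rho_e$ are nonnegative. So (20) gives $\varepsilon\rho_e\le Cj$, and (19) gives $|v_e|\le Cj$. Set $j_e=-\theta_ev_e$. The jumps are summable by Proposition 1, and Lemma 2 completes the proof of (i).

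For (ii), note that $Y_i=\sum_{e=(i,\pm)}\theta_e\tau_e$ and
$$\theta_e[\tau_e'](X_e(t))=-\frac{v_e(t)}{X_e'(t+)X_e'(t-)}.$$
If $t\notin\overline{I_e}$, then $v_e(t)=j(t)/k_e(t)>0$ and $\tau_{e^*}$ is constant near $X_e(t)$. This proves both assertions in that case.

If $t\in I_e$ and $r=R_e(t)$, then (19) and (21) give
$$-[Y_i'](X_e(t))\ge(1/C-C\varepsilon)\,(j(t)+j(r))>0.$$
In particular, $v_e(t)$ and $v_{e^*}(r)$ are not both zero.

If $t$ is an endpoint of $I_e$, then $\theta_{e^*}[\tau_{e^*}'](X_e(t))\le-1/M$. The other contribution to $[Y_i']$ is $O(\varepsilon)$, so the corner is again concave.

For (iii), a shortest chain never uses a map immediately after its inverse. When $n=1$ it therefore repeats a single map. Each step between interior points moves in the same direction by at least $1/C$, so the generations are bounded. Q.E.D.

## 6 Proof of the Density Theorem

In this section the data are stationary. Let $R_e^0(t)$ be the point of $[0,T]$ nearest to $t-\theta_ed_i$. From (8) and (10),
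$$|R_e-R_e^0|\le C\varepsilon\ \text{ on }[0,T],\qquad |R_e'-1|\le C\varepsilon\ \text{ a.e. on }I_e. \tag{23}$$
The limiting translations commute. We shall measure the failure of the maps $R_e$ to do so by
$$G=R_{2+}\circ R_{1+}\circ R_{2-}\circ R_{1-}.$$

**Lemma 3** *Let $Q\subset(0,T-d_1-d_2)$ be a compact interval such that $Q$, $Q+d_1$, $Q+d_2$ and $Q+d_1+d_2$ avoid $B$. Then, uniformly on $Q$ (almost everywhere for the derivative),*
$$G(t)=t+O(\varepsilon),\qquad \log G'(t)=\varepsilon\kappa(t)+O(\varepsilon^2).$$

**Proof.** The first assertion follows from (23). At $\varepsilon=0$,
$$\partial_\varepsilon W_i(x,s,r)=\int_s^r\!\!\int_s^{t}e^{-\gamma t}K_i(t'-x,t-x)\,dt'\,dt.$$
Hence $e^{\gamma t}\partial_\varepsilon\Phi_e=\psi_e(z_e)$ at $x=t-a_e^0$, where $z_e=\theta_e(t-r_e)$.

Let $\dot a_e$ and $\dot\lambda$ denote the derivatives of $t-F_e$ and $F_0$ in $\varepsilon$ at zero. By (7),
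$$\frac{\theta_e\dot a_e}{p_e}+\psi_e(z_e)+e^{\gamma t}\dot\lambda=0,\qquad\sum_e\theta_el_e\dot a_e=0.$$
Solving these equations, we find
$$F_e(t,r)=t-a_e^0-\varepsilon\theta_ep_e\Big(\frac1P\sum_{e'}l_{e'}p_{e'}\psi_{e'}(z_{e'})-\psi_e(z_e)\Big)+O(\varepsilon^2). \tag{24}$$
By Lemma 1, the remainder is $O(\varepsilon^2)$ in $C^1$ with respect to $(t,r)$.

On compact subsets of $(0,T)\setminus B$, (23) gives $R'=(R^0)'+O(\varepsilon)$. At $r=R^0(t)$ the weighted mean in (24) is $\Lambda(t)$. If $0<t-\theta_ed_i<T$, then $z_e=d_i$ is locally constant. At such points (11) becomes
$$X_e'(t)=1-\varepsilon\theta_ep_e\Lambda'(t)+O(\varepsilon^2).$$
Thus, when $t$ and $t+d_i$ stay in compact subsets of $(0,T)\setminus B$,
$$\log R_{i-}'(t)=\varepsilon s_i(t)+O(\varepsilon^2),\qquad s_i(t)=p_{i-}\Lambda'(t)+p_{i+}\Lambda'(t+d_i).$$

The factors of $G$ take $t$ successively to $t+d_1$, $t+d_1+d_2$, $t+d_2$ and $t$, up to $O(\varepsilon)$. The last two factors are the inverses of $R_{1-}$ and $R_{2-}$. Since $\Lambda'$ is locally Lipschitz outside $B$,
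$$\log G'(t)=\varepsilon\big(s_1(t)+s_2(t+d_1)-s_1(t+d_2)-s_2(t)\big)+O(\varepsilon^2).$$
The expression in parentheses is (17). Q.E.D.

**Proof of Theorem 3.** (a) Consider a shortest chain $t_0\in\{0,T\}$, $t_1,\dots,t_\nu\in(0,T)$. Each step after the first equals $\pm d_1$ or $\pm d_2$, up to $O(\varepsilon)$. None is followed by its inverse. Two consecutive such steps with the same sign and different indices are impossible, because $T<d_1+d_2$.

So these steps are either all of the types $+d_1,-d_2$, or all of the types $-d_1,+d_2$. With a fixed sign, therefore,
$$t_{1+k}=t_1\pm kd_1+O(k\varepsilon)\pmod{d_1+d_2}.$$
The rotation by $d_1$ is irrational. Hence there is $N$ such that each of its orbits, forward or backward, meets the middle third of $(T,d_1+d_2)$ within $N$ steps. For small $\varepsilon$ this forces $\nu\le N$, so $E$ is finite.

(b) Choose $Q=[t_*-9\delta,t_*+9\delta]$ as in Lemma 3, with $18\delta<d_1+d_2$, on which $\kappa$ has constant sign and $|\kappa|\ge2\kappa_0>0$.

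We first show that there are $N$ and $\beta>0$ with the following property. From any point of $[0,T]$, at most $N$ steps $\pm d_1,\pm d_2$ lead to within $\delta$ of any prescribed point of $Q$, and all points after the initial one lie in $[\beta,T-\beta]$.

Indeed, put $\alpha=t_*-9\delta$ and $\Gamma=[\alpha,\alpha+d_1+d_2)$. Then $Q\subset\Gamma$ and $\overline\Gamma\subset(0,T)$. Steps $\pm d_1$ bring any point into $\Gamma$. On $\Gamma$, add $d_1$ if $t<\alpha+d_2$, and subtract $d_2$ otherwise. This is an irrational rotation, and all its orbit segments of a sufficiently large fixed length are $\delta$-dense.

By (23), for small $\varepsilon$ the corresponding chains of maps $R_e$ remain in $(0,T)$ after the initial point and end within $2\delta$ of the target. Starting from $0$, we obtain echoes in both of the intervals
$$[t_*-7\delta,\,t_*-3\delta],\qquad[t_*+3\delta,\,t_*+7\delta]. \tag{25}$$

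Let $Z=\overline E\cup\{0,T\}$, and call the components of $[0,T]\setminus Z$ *gaps*. The endpoints of $I_e$ belong to $Z$, and $R_e$ maps $Z\cap I_e$ onto $Z\cap I_{e^*}$. Hence a gap that meets $I_e$ is contained in it, and is mapped by $R_e$ onto a gap.

Assume that $E$ is not dense, and let $U$ be a longest gap. Move one of its points to within $2\delta$ of $t_*$ by a chain as above. The image of $U$ is a gap $U'$, and (23), (25) imply
$$U'\subset[t_*-7\delta,t_*+7\delta],\qquad |U'|\ge(1-C\varepsilon)^N|U|.$$

Let $\tilde G=G$ if $\kappa>0$ on $Q$, and $\tilde G=G^{-1}$ otherwise. On $[t_*-8\delta,t_*+8\delta]$ this map takes gaps onto gaps. By Lemma 3 it moves points by at most $C_3\varepsilon$ and has derivative at least $e^{\kappa_0\varepsilon}$. We may therefore apply it to $U'$ a total of $k=\lfloor\delta/(C_3\varepsilon)\rfloor$ times. The resulting gap has length at least
$$e^{\kappa_0\varepsilon k}(1-C\varepsilon)^N|U|.$$
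The factor in front of $|U|$ tends to $e^{\kappa_0\delta/C_3}>1$ as $\varepsilon\to0$. For small $\varepsilon$ this contradicts the choice of $U$.

(c) By (S3), $\psi_e'(d_i)>0$. Hence $\Lambda'$ has a strictly negative jump at every point of $B\cap(0,T)$. The point $d_2-d_1$ lies in $(0,T-d_1-d_2)$. There the second term of (17) jumps and the other three are continuous. So $\kappa$ is nonzero on an interval adjacent to this point. For $n=2$, comparison with $B=\{d_1,d_2,T-d_1,T-d_2\}$ gives the three stated exceptions.

(d) Irrationality was used only for chains of at most $N$ steps, with fixed positive margins. These chains serve equally well after a small change of $d_1,d_2$. A small change of the stationary data also changes $B$ and $\kappa|_Q$ only slightly. Thus the same $Q$ and $N$, with slightly smaller $\beta$ and $\kappa_0$, work in a neighbourhood.

A further perturbation of size $\varepsilon^2$ in $C^4$ changes $F_e$ by $O(\varepsilon^2)$ in $C^1$, by the implicit function theorem. So (24), and with it (23) and Lemma 3, remain valid. The proofs of (a) and (b) then apply unchanged. Q.E.D.

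## 7 Some Applications

**1.** Consider the treatment model (2) with smooth $S_i>0$ and
$$N_i(t,0)=0,\qquad N_i(0,a)=N_i^0(a)=\int_0^aS_i(a')\,da'.$$
Let the damage $h_i(a)$ per individual be smooth and positive, and let
$$V_i(a)=\int_a^\omega e^{-\gamma(a'-a)}h_i(a')\,da'$$
be the remaining lifetime damage. With $l_i=1$ and a constant budget, we minimize
$$\sum_i\left(\int_0^T\!\!\int_0^\omega e^{-\gamma t}h_iN_i\,da\,dt+e^{-\gamma T}\int_0^\omega V_i(a)N_i(T,a)\,da\right).$$

Put $y_i=N_i^0-N_i$. Since $V_i'=\gamma V_i-h_i$, integration by parts along the characteristics turns the objective into a constant plus $\varepsilon J(u)$, with
$$f_i=N_i^0(a)-y,\qquad\bar c_i=-V_i(a)(N_i^0(a)-y).$$
Here $K_i(a,a')=N_i^0(a)V_i(a')$ is positive at interior ages. So (S3) holds whenever (S2) does.

For instance, take $n=2$, $\gamma=0$, $\omega=2$, and constant coefficients with $S_1h_1=4/3$, $S_2h_2=2$, $b=1+\sqrt2$. Then $\bar c_i(a,0)=-S_ih_i\,a(2-a)$, and (S2) holds with
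$$\lambda^0=1,\qquad d_1=1,\qquad d_2=\sqrt2.$$
By Theorem 3, for each $T>3\sqrt2$ and all sufficiently small $\varepsilon$ the price has a dense set of corners, although every coefficient of the model is constant. The same holds for all nearby budgets.

**2.** Consider the harvesting model (3) with $n=2$, $l_i=1$, a constant budget and constant recruitment. The stocks start from their unfished equilibria $N_i^0(a)$. We maximize the undiscounted value of the catch, with smooth mortalities and smooth age-dependent unit values. Let $w_i(a)$ be the unit value multiplied by $N_i^0(a)$. The substitution $N_i=N_i^0e^{-y_i}$ gives
$$f_i=1,\qquad c_i=-w_i(a)e^{-y},\qquad K_i(a,a')=w_i(a').$$
Suppose that (S2) holds. Then $w_i\ge\lambda^0>0$ in the windows, so (S3) holds too, and $b=d_1+d_2$.

**Corollary 1** *In this harvesting model, let $d_1<d_2$ and let $d_1/d_2$ be irrational. If $T<b$, the price has finitely many corners for all small $\varepsilon$. If $T>b$ and $T\notin\{3d_2-d_1,\,2d_2+d_1,\,3d_2\}$, its corners are dense for all small $\varepsilon$.*

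**Proof.** By Theorem 3, it remains to check the condition on $\kappa$ for $d_1+d_2<T\le2d_2$. Abbreviate $p_i=p_{i-}$, $q_i=p_{i+}$, $L=T-d_1-d_2$, and put
$$k=w_2(a^0_{2-}+d_1)/\lambda^0>1.$$
Let $\chi=1$ if $L\le d_1$, and $\chi=0$ otherwise. By (16), the left limits of $P\Lambda'/\lambda^0$ at $L$, $L+d_1$, $L+d_2$ and $T$ are, respectively,
$$q_2+\chi q_1,\qquad q_2,\qquad-kp_2,\qquad-p_1-p_2.$$
Substitution in (17) gives
$$\frac P{\lambda^0}\,\kappa(L-)=q_1q_2+kp_1p_2+(k-1)p_2q_2+(1+\chi)p_1q_1+(1-\chi)p_2q_1>0.$$
Q.E.D.

The corners also appear in the population itself. Above the harvesting window,
$$N_i(t,a)=N_i^0(a)\,e^{-\varepsilon Y_i(t-a)}.$$
In the dense case, Theorem 2(ii) therefore shows that at every time $t>0$ the optimal age profile of each stock has a corner in every subinterval of $\big(a_{i+}(t),\,\min\{\omega,a_{i+}(0)+t\}\big)$.

## References

[1] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.

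[2] R. Boucekkine, M. Germain and O. Licandro. Replacement echoes in the vintage capital growth model. *J. Economic Theory* 74 (1997), 333–348.

[3] M. Brokate. Pontryagin's principle for control problems in age-dependent population dynamics. *J. Math. Biology* 23 (1985), 75–101.

[4] L. Cesari. *Optimization – Theory and Applications.* Springer, New York, 1983.

[5] G. Feichtinger, G. Tragler and V.M. Veliov. Optimality conditions for age-structured control systems. *J. Math. Anal. Appl.* 288 (2003), 47–68.

[6] N.J. Fine and H.S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16 (1965), 109–114.

[7] N. Hritonenko and Y. Yatsenko. Anticipation echoes in vintage capital models. *Math. and Computer Modelling* 48 (2008), 734–748.

[8] E.P. Ivanova. On smooth solutions of differential-difference equations with incommensurable shifts of arguments. *Math. Notes* 105 (2019), 140–144.

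[9] I. Nakai. Separatrices for nonsolvable dynamics on $\mathbf C,0$. *Ann. Inst. Fourier* 44 (1994), 569–599.

[10] A. Navas. *Groups of Circle Diffeomorphisms.* University of Chicago Press, 2011.

[11] N.P. Osmolovskii and V.M. Veliov. Optimal control of age-structured systems with mixed state-control constraints. *J. Math. Anal. Appl.* 455 (2017), 396–421.

[12] A.L. Skubachevskii. Boundary value problems for differential-difference equations with incommensurable shifts. *Dokl. Math.* 45 (1992), 695–699.

[13] A.L. Skubachevskii. *Elliptic Functional Differential Equations and Applications.* Birkhäuser, Basel, 1997.

[14] J. Yu and L.S. Wang. Endogenous feedback in size-structured transport equations. arXiv:2607.02877, 2026.
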